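# Sharp Non-Convex Rates for Sequential Federated Learning under Client Sampling and Second-Order Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential federated learning (SFL), a single model is handed from client to client. Suppose that each of $R$ rounds visits $S$ of the $M$ clients, and that each visit consists of $K$ local steps. For $L$-smooth non-convex objectives with initial gap $A$, the guarantee of Li and Lyu has the optimization term $LA/R$, whatever $S$ and $K$ are. For a random intermediate iterate of the same algorithm, we replace this term by

$$\frac{LA}{SKR}+\Big(\frac1S+\frac SM\Big)\frac{\delta A}{R},$$

where $\delta$ is the second-order heterogeneity. The value $\delta=2L$ is always admissible, so the term improves by a factor of order $\min\{S,M/S\}$ under the original assumptions. The factor reaches $SK$ for similar clients. We also sharpen the heterogeneity term. Under bounded gradient heterogeneity, we prove a lower bound for every constant learning rate that matches our rate in all parameters, up to a factor $\log(MK)$.

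## 1 Introduction

Federated learning trains one model on data that stay with many clients. In parallel FL (PFL), the clients work on separate copies of the model, which are then averaged (McMahan et al., 2017). In sequential FL (SFL), they take turns updating one copy.

Li and Lyu (2023) proved convergence guarantees for SFL on heterogeneous data. Their analysis treats a whole round as one inexact gradient step, which requires a learning rate of order at most $1/(LSK)$. The $SK$ updates of a round are therefore credited with the progress of one step. This paper determines how much of that loss is real in the non-convex case.

**Setup.** There are $M\ge2$ clients, and the objective is

$$F(x)=\frac1M\sum_{m=1}^MF_m(x),\qquad F_m(x)=\mathbb E_{\xi\sim\mathcal D_m}f_m(x;\xi),\qquad x\in\mathbb R^d .$$

**Update rule of SFL.** Each round draws a fresh uniform permutation $\pi$ of the clients. Clients $\pi_1,\dots,\pi_S$ then make $K$ stochastic gradient steps each, in this order. Full participation is the case $S=M$. We number all $T=SKR$ steps consecutively:

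$$x_{t+1}=x_t-\eta\big(\nabla F_{i_t}(x_t)+\xi_t\big),\qquad 0\le t<T .$$

Here $i_t$ is the active client and $\xi_t$ is the gradient noise. The model after $r$ rounds is $x^{(r)}=x_{rSK}$. Our output $\hat x$ is uniform on $x_0,\dots,x_{T-1}$, which amounts to stopping at a time drawn in advance.

**Update rule of PFL.** The $S$ selected clients all start from $x^{(r)}$ and make $K$ steps each. The average of their results is $x^{(r+1)}$.

## 2 Contributions

**Brief literature review.** Put $p=S/M$. Under Assumptions 1–3 below, Li and Lyu (2023, Theorem 1, Corollary 1 and Appendix D.3) bound the expected squared gradient norm of a random $x^{(r)}$ by a constant times

$$\frac{LA(1+\beta^2/S)}{R}+\sqrt{\frac{LA\sigma^2}{T}}+\Big(\frac{L^2A^2\sigma^2}{SKR^2}\Big)^{1/3}+\sqrt{\frac{(1-p)LA\zeta^2}{SR}}+\Big(\frac{L^2A^2\zeta^2}{SR^2}\Big)^{1/3}.\tag{1}$$

Their journal version (Li and Lyu, 2025) adds lower bounds for convex objectives and leaves the non-convex lower bound open.

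Random reshuffling (RR) is the case $S=M$, $K=1$, $\sigma=0$. There (1) is the rate of Mishchenko et al. (2020), which the survey of Emmanouilidis (2026) still lists as the best non-convex rate. Koloskova et al. (2024) analyze arbitrary data orders in blocks of about $1/(L\eta)$ steps. For RR with $\beta=0$, their theorem gives the order

$$\frac{LA}{MR}+\min\Big\{\sqrt{\frac{LA\zeta^2}{R}},\ \Big(\frac{LA\zeta}{R}\Big)^{2/3}\Big\}.\tag{2}$$

This improves the first term of (1) but loses the gain in $M$ in the heterogeneity term. We use their idea of blocks.

For convex RR, Liu (2026) allows $\eta$ of order $1/L$ and obtains the error factor $\min\{\eta,\eta^2ML\}$. Our factor $\omega$ below has the same shape. Liu's proof uses the non-expansiveness of convex gradient steps, which is unavailable here.

Second-order heterogeneity is a standard parameter for parallel methods (Karimireddy et al., 2020; Patel et al., 2022, 2026). Li and Lyu (2023) vary it in their simulations, but it does not enter their bounds.

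**Challenges.** In the middle of a round, the next client is drawn from those not yet visited, so its gradient is biased. Without convexity, the iterate can depend strongly on which clients came earlier. We control the bias through its Lipschitz constant, which is only $2p\delta$, and we absorb the resulting error into the decrease of $F$. For the lower bound, we need one fixed objective that produces this bias for every client order.

**Contributions.**

- We improve the non-convex guarantee of SFL (Theorem 1 and Corollary 1). Up to constants, the new rate is never worse than (1), or than (2) for RR. It can be polynomially smaller than both under the same assumptions.
- We prove a lower bound that matches it for $\beta=0$, up to one logarithmic factor, jointly in $L,\delta,\sigma,\zeta,A,M,S,K,R$ (Theorem 2).
- We show that intermediate iterates are needed: the models $x^{(r)}$ cannot beat $LA/R$ in the worst case (Proposition 1).

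## 3 Convergence theory

**Notations.** The symbols $O$, $\lesssim$ and $\gtrsim$ hide absolute constants only. We write $b_m=\nabla F_m-\nabla F$ and

$$\gamma=\eta K,\qquad\tilde\eta=\eta SK,\qquad\omega=\min\{1,\ L\gamma,\ L\gamma(1-p+L\tilde\eta)\}.$$

A fraction with denominator zero is read as $+\infty$.

### 3.1 Assumptions

Throughout, $F(x_0)-\inf F\le A$ with $A>0$. The first three assumptions are those of Li and Lyu.

**Assumption 1.** Every $\nabla F_m$ is $L$-Lipschitz.

**Assumption 2.** Every step uses a fresh data sample. Given the client orders and the past, $\xi_t$ has mean zero and second moment at most $\sigma^2$.

**Assumption 3.** For all $x$, $\ \frac1M\sum_m\|b_m(x)\|^2\le\beta^2\|\nabla F(x)\|^2+\zeta^2$.

**Assumption 4.** Every $b_m$ is $\delta$-Lipschitz, where $0\le\delta\le2L$.

Assumption 4 excludes no problem, because Assumption 1 implies it with $\delta=2L$.

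### 3.2 Convergence analysis of SFL

**Theorem 1.** There is an absolute constant $c\in(0,1/4]$ such that, under Assumptions 1–4 and for $0<\eta\le1/(2L)$,

$$\mathbb E\|\nabla F(\hat x)\|^2\lesssim\frac{A}{\tilde\eta R}+L\eta\sigma^2+\bar\omega\,\zeta^2$$

holds in each of the following cases.

- **(a)** $\bar\omega=\omega$, if $\delta\gamma\le c$, $\ p\delta\tilde\eta\le c$ and $\omega\beta^2\le c$.
- **(b)** $\bar\omega=\omega+p\ell$, if $\beta=0$ and $\delta\gamma\le c$. Here $\ell=1$ for $p\le1/2$, and $\ell=\ln(2+\delta\tilde\eta)$ otherwise.
- **(c)** $\bar\omega=M$, if $\beta=0$.

In part (a) with $\beta=0$, the constant $L$ limits a single step, $\delta$ limits a visit, and $p\delta$ limits a round. Parts (b) and (c) give the price of exceeding the last two limits.

To state the tuned rate, let

$$H=\min\Big\{\zeta^2,\ \sqrt{\frac{LA\zeta^2}{SR}},\ \sqrt{\frac{(1-p)LA\zeta^2}{SR}}+\Big(\frac{L^2A^2\zeta^2}{SR^2}\Big)^{1/3}\Big\}.$$

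Let $\lambda=1$ for $p\le1/2$, and $\lambda=\ln\big(2+\min\{M,\delta A/(R\zeta^2)\}\big)$ otherwise.

**Corollary 1.** Under Assumptions 1–4, a suitable constant learning rate gives

$$\mathbb E\|\nabla F(\hat x)\|^2\lesssim\frac{LA}{T}+\sqrt{\frac{LA\sigma^2}{T}}+H+\Big(\frac1S+p\Big)\frac{\delta A}{R}+\frac{LA}{SR}\min\{\beta^2,\ (1-p)\beta^2+\beta\sqrt S\}.\tag{3}$$

If $\beta=0$, a suitable constant learning rate gives $\mathbb E\|\nabla F(\hat x)\|^2\lesssim\mathcal R$, where

$$\mathcal R=\frac{LA}{T}+\sqrt{\frac{LA\sigma^2}{T}}+H+\min\Big\{\frac{\delta A}{SR},\ M\zeta^2\Big\}+p\min\Big\{\frac{\delta A}{R},\ \lambda\zeta^2\Big\}.\tag{4}$$

Each term of (3) is at most a constant times (1). For RR, (4) is also at most a constant times (2), since $\min\{w,\ln(2+w)\}\lesssim\min\{w^{1/2},w^{2/3}\}$ for $w\ge0$. The following cases, all with $\beta=0$, show the size of the gain. The first two use only $\delta\le2L$.

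*Partial participation.* For $S\le\sqrt M$, the rate is $O\big(\frac{LA}{SR}+\sqrt{LA(\sigma^2/K+\zeta^2)/(SR)}\big)$. This is the rate of $SR$ steps of SGD with independently sampled clients. When $\sigma=0$, the square-root term dominates once $R\gtrsim LA/(S\zeta^2)$. Bound (1) needs $S^2$ times as many rounds to reach that regime.

*Full participation.* For RR with $\zeta^2=LA/(MR)$, bound (1) has order $LA/R$ and bound (2) has order $LA/(\sqrt MR)$. Bound (4) is $O\big(LA\ln M/(MR)\big)$.

*Similar clients.* If $\delta(1/S+p)\le L/(SK)$, the optimization term is $O(LA/T)$, as for $T$ steps of gradient descent.

The change of output cannot be avoided.

**Proposition 1.** For every $\eta>0$ there is a one-dimensional problem with identical $L$-smooth clients, $\sigma=0$ and initial gap at most $A$, on which $|F'(x^{(r)})|^2\ge LA/(13R)$ for all $0\le r\le R$.

### 3.3 Lower bounds of SFL

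Fix $L,\delta,\sigma,\zeta,A,M,S,K,R$. Let $\mathcal E(\eta)$ be the supremum of $\mathbb E\|\nabla F(\hat x)\|^2$ over all problems, in any finite dimension, that satisfy Assumptions 1–4 with $\beta=0$. Put $\Lambda=\ln(2MK)$.

**Theorem 2.** For every $\eta>0$, we have $\mathcal E(\eta)\gtrsim\min\{LA,\underline{\mathcal R}\}$, where

$$\underline{\mathcal R}=\frac{LA}{T}+\sqrt{\frac{LA\sigma^2}{T}}+H+\min\Big\{\frac{\delta A}{SR},\frac{LA}{\Lambda SR},M\zeta^2\Big\}+\min\Big\{\frac{p\delta A}{R},\frac{LA}{\Lambda R},p\zeta^2\Big\}.$$

The level $LA$ is trivial, since $\|\nabla F(x_0)\|^2\le2LA$. Because $\delta\le2L$ and $\lambda\le\Lambda$, we always have $\mathcal R\lesssim\Lambda\,\underline{\mathcal R}$. The two rates agree up to an absolute constant if $\delta\le L/\Lambda$ and either $S\le M/2$ or $\zeta^2\ge\delta A/R$.

### 3.4 PFL vs. SFL on heterogeneous data

The table compares the upper bounds for $\beta=0$, omitting the terms in $\sigma$. We abbreviate $H_0=\sqrt{(1-p)LA\zeta^2/(SR)}$.

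| Method | Optimization term | Heterogeneity term |
|---|---|---|
| PFL (Li and Lyu, 2023, Appendix E.3) | $LA/R$ | $H_0+(L^2A^2\zeta^2/R^2)^{1/3}$ |
| SFL, bound (1) | $LA/R$ | $H_0+(L^2A^2\zeta^2/(SR^2))^{1/3}$ |
| SFL, bound (3) with $\delta=2L$ | $(1/S+p)LA/R$ | $H$ |
| SFL, bound (3) | $LA/T+(1/S+p)\delta A/R$ | $H$ |

The new bound also separates the actual worst-case errors of the two methods. On identical noiseless clients, PFL is gradient descent with $KR$ steps. By Lemma 5, its worst-case error is at least $LA/(3KR)$ for every constant learning rate and every choice of iterate.

For example, let $S\le\sqrt M$ and $\sigma^2/K+\zeta^2\le LA/(SR)$. Then SFL has error $O(LA/(SR))$, which is smaller by a factor of order $S/K$ when $K\ll S$. This comparison is at equal numbers of rounds and gradient evaluations. It does not concern wall-clock time.

## 4 Conclusion

We have improved the non-convex guarantee of SFL and, for $\beta=0$, determined its worst-case rate up to a logarithmic factor. The learning rate per round is limited by $p\delta$ rather than by $L$, so both client sampling and client similarity allow faster training.

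The lower bound concerns constant learning rates and the output $\hat x$, and its last two terms use problems of high dimension. Learning-rate schedules, lower bounds in $\beta$, and the convex cases are not treated here.

# Appendix

## A Preliminaries

We use three standard facts.

- Smoothness gives $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac L2\|y-x\|^2$.
- A non-negative $\mu$-smooth function $U$ satisfies $\|\nabla U\|^2\le2\mu U$.
- Given the client orders, a sum of $t$ consecutive noise vectors has mean zero and second moment at most $t\sigma^2$.

All second moments below are finite, because the gradients are Lipschitz. The first lemma is a weighted form of Mishchenko et al. (2020, Lemma 1).

**Lemma 1.** Let $n\ge2$, let the vectors $z_1,\dots,z_n$ sum to zero, and put $v^2=\frac1n\sum_i\|z_i\|^2$. For a uniform permutation $\pi$ and fixed real weights $w_i$,

$$\mathbb E\Big\|\sum_iw_iz_{\pi_i}\Big\|^2=\frac{nv^2}{n-1}\Big(\sum_iw_i^2-\frac1n\Big(\sum_iw_i\Big)^2\Big).$$

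If at most $k$ weights are nonzero, this is at least $(1-k/n)v^2\sum_iw_i^2$.

*Proof.* Expand the square, using $\mathbb E\|z_{\pi_i}\|^2=v^2$ and $\mathbb E\langle z_{\pi_i},z_{\pi_j}\rangle=-v^2/(n-1)$ for $i\ne j$. The last claim follows from Cauchy–Schwarz. ∎

**Lemma 2.** Let $\eta\le1/(2L)$ and $d_t=\nabla F_{i_t}(x_t)$. Averaging over $\xi_t$,

$$\mathbb EF(x_{t+1})\le F(x_t)-\frac\eta2\|\nabla F(x_t)\|^2-\frac\eta4\|d_t\|^2+\frac\eta2\|b_{i_t}(x_t)\|^2+\frac{L\eta^2\sigma^2}{2}.$$

*Proof.* Combine smoothness with $2\langle\nabla F(x_t),d_t\rangle=\|\nabla F(x_t)\|^2+\|d_t\|^2-\|b_{i_t}(x_t)\|^2$. ∎

## B Proofs of Theorem 1

In B.1 and B.2 we assume $\eta\le1/(2L)$ and $\delta\gamma\le1/4$, and we fix a round $r$ with permutation $\pi$. For $0\le m<S$, define

$$B_m(x)=\frac1{M-m}\sum_{i>m}b_{\pi_i}(x),\qquad V_m(x)^2=\frac1{M-m}\sum_{i>m}\|b_{\pi_i}(x)\|^2,\qquad V=V_0 .$$

These functions are determined by $\pi_1,\dots,\pi_m$. Each $V_m$ is $\delta$-Lipschitz, and $\|B_m\|\le V_m$.

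Since $\sum_jb_j=0$, we also have $B_m=-\frac1{M-m}\sum_{i\le m}b_{\pi_i}$. Hence

$$\operatorname{Lip}(B_m)\le\delta\min\Big\{1,\frac m{M-m}\Big\}\le2p\delta.\tag{5}$$

Cauchy–Schwarz, applied to both expressions for $B_m$, gives $MV^2\ge\big(M-m+\frac{(M-m)^2}{m}\big)\|B_m\|^2$ for $m\ge1$. As $B_0=0$, for all $m$ we have

$$\|B_m\|^2\le\frac m{M-m}V^2,\qquad V_m^2\le\frac M{M-m}V^2.\tag{6}$$

We split the round into deterministic blocks of consecutive visits. A block of $n$ visits has length $h=n\gamma$.

1. If $L\tilde\eta\le1/8$, the round is one block.
2. If $L\tilde\eta>1/8$ and $L\gamma\le1/32$, put $n_0=\lceil1/(32L\gamma)\rceil\le S$. Use blocks of between $n_0$ and $2n_0$ visits, so that $1/32\le Lh\le1/8$.
3. Otherwise each visit is a block, and $Lh>1/32$.

In case 1, $\omega\ge\frac12L\gamma(1-p+L\tilde\eta)$. In case 2, $\omega\ge L\gamma/8$. In case 3, $\omega\ge1/256$. In particular, $1/n\le256\,\omega$ in cases 2 and 3.

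Block $k$ has length $h_k$ and starts after $m_k$ visits, at the point $a_k$. Let $\mathbb E_k$ denote expectation given everything that has happened before this block. Under $\mathbb E_k$, the order of the remaining clients is uniform.

Let $D_k$ be the maximum of $\mathbb E_k\|x_t-a_k\|^2$ over the iterates of the block, including its endpoint. Define

$$\mathcal G=\eta\sum_{t\text{ in round }r}\mathbb E\|\nabla F(x_t)\|^2,\qquad\mathcal X=\sum_k\min\{L^2h_k,1/h_k\}\,\mathbb ED_k,$$

$$\mathcal B=\sum_kh_k\,\mathbb E\big[\|B_{m_k}(a_k)\|^2+\omega V_{m_k}(a_k)^2\big].$$

If there is more than one block, every block has $Lh_k\ge1/32$. Cauchy–Schwarz therefore gives, for $j\le k$,

$$\mathbb E\|a_k-a_j\|^2\le2^{10}(h_j+\dots+h_{k-1})\,\mathcal X.\tag{7}$$

### B.1 Finding the recursion

**Lemma 3.** $\ \frac18\mathcal G+\frac1{16}\mathcal X\le\mathbb E[F(x^{(r)})-F(x^{(r+1)})]+9\tilde\eta L\eta\sigma^2+256\,\mathcal B$.

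*Proof.* We prove the corresponding inequality for one block under $\mathbb E_k$, and then sum. Drop the index $k$ and renumber the iterates of the block as $x_0=a,\dots,x_{nK}=a^+$. Put $v=V_m(a)$.

*Cases 1 and 2.* Here $Lh\le1/8$, and we adapt the per-round argument of Li and Lyu to a block. Let

$$g=\nabla F(a)+B_m(a),\qquad Z_t=\sum_{s<t}\big(b_{i_s}(a)-B_m(a)\big),\qquad f=1-\frac n{M-m}.$$

Then

$$x_t-a=-\eta\Big(tg+Z_t+\sum_{s<t}\xi_s\Big)-\eta\sum_{s<t}\big(\nabla F_{i_s}(x_s)-\nabla F_{i_s}(a)\big).$$

The three terms in the first bracket are orthogonal in mean square. Lemma 1 gives $\mathbb E\|Z_t\|^2\le2nK^2v^2$ and $\mathbb E\|Z_{nK}\|^2\le2nK^2fv^2$. (If $M-m=1$, then $Z_t=0$.) Thus

$$\mathbb E\|a^+-a\|^2\le2\big(h^2\|g\|^2+2h\gamma fv^2+h\eta\sigma^2\big)+2L^2h^2D.\tag{8}$$

The same bound with $f$ replaced by $1$ holds for $D$. Rearranging it gives

$$D\le4\big(h^2\|g\|^2+2h\gamma v^2+h\eta\sigma^2\big).\tag{9}$$

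Moreover $\|\mathbb E(a^+-a)+hg\|\le hL\sqrt D$. Expanding $\langle\nabla F(a),g\rangle$ as in Lemma 2 and using Young's inequality,

$$\langle\nabla F(a),\mathbb E(a^+-a)\rangle\le h\Big(-\tfrac14\|\nabla F(a)\|^2-\tfrac12\|g\|^2+\tfrac12\|B_m(a)\|^2+L^2D\Big).$$

We also have $\frac\eta8\sum_{t<nK}\mathbb E\|\nabla F(x_t)\|^2\le\frac h4(\|\nabla F(a)\|^2+L^2D)$. These two bounds, smoothness and (8) yield

$$\begin{aligned}&\mathbb EF(a^+)-F(a)+\frac\eta8\sum_{t<nK}\mathbb E\|\nabla F(x_t)\|^2+\frac{L^2h}4D\\&\quad\le h\Big(-\tfrac38\|g\|^2+\tfrac12\|B_m(a)\|^2+2L\gamma fv^2+L\eta\sigma^2+2L^2D\Big)\\&\quad\le h\Big(\tfrac12\|B_m(a)\|^2+16L\gamma(f+Lh)v^2+2L\eta\sigma^2\Big),\end{aligned}$$

where the last step uses (9). In case 1, $f+Lh=1-p+L\tilde\eta$. In case 2, $f+Lh\le2$. In both cases $16L\gamma(f+Lh)\le256\,\omega$.

*Case 3.* Here $h=\gamma$, and

$$D\le2h\eta\sum_{t<K}\mathbb E\|d_t\|^2+2h\eta\sigma^2,\qquad\mathbb E\|b_{i_t}(x_t)\|^2\le2v^2+2\delta^2D.$$

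Summing Lemma 2 over the visit gives

$$\mathbb EF(a^+)-F(a)+\frac\eta2\sum_{t<K}\mathbb E\|\nabla F(x_t)\|^2+\Big(\frac1{8h}-h\delta^2\Big)D\le hv^2+\frac{hL\eta\sigma^2}2+\frac{\eta\sigma^2}4.$$

The coefficient of $D$ is at least $1/(16h)$, since $\delta h\le1/4$. The right side is at most $256h\omega v^2+9hL\eta\sigma^2$, since $\omega\ge1/256$ and $Lh>1/32$. ∎

### B.2 Bounding the sampling bias

**Lemma 4.**

- **(a)** $\mathcal B\le2^{16}\big[\omega\tilde\eta\zeta^2+\omega\beta^2\mathcal G+(\delta\gamma+(p\delta\tilde\eta)^2)\mathcal X\big]$.
- **(b)** If $\beta=0$, then $\mathcal B\le O\big((\omega+p\ell)\tilde\eta\zeta^2\big)+2^{-12}\mathcal X$.

*Proof of (a).* Consider a block of $n$ visits that starts at $a$ after $m$ visits. Put $\Delta^2=\mathbb E\|a-a_1\|^2$, so that $\mathbb EV(a_1)^2\le2\mathbb EV(a)^2+2\delta^2\Delta^2$.

The point $a_1=x^{(r)}$ is independent of $\pi$. By Lemma 1,

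$$\mathbb E\|B_m(a_1)\|^2=\frac{m\,\mathbb EV(a_1)^2}{(M-1)(M-m)}\le\frac{p^2}n\,\mathbb EV(a_1)^2 .$$

Here we used $m/(M-1)\le p$ and $M-m\ge M-S+n\ge n/p$. Together with (5), this gives

$$\mathbb E\|B_m(a)\|^2\le\frac4n\mathbb EV(a)^2+12p^2\delta^2\Delta^2 .$$

Next, we claim that

$$\mathbb EV_m(a)^2\le4\mathbb EV(a)^2+24p^2\delta^2\Delta^2 .$$

For $p\le1/2$ this follows from (6). For $p>1/2$ it follows from $\mathbb EV_m(a_1)^2=\mathbb EV(a_1)^2$, the Lipschitz property of $V_m$, and $\delta\le2p\delta$.

Sum over the blocks, using $1/n\le256\,\omega$ and (7):

$$\mathcal B\le1028\,\omega\sum_kh_k\mathbb EV(a_k)^2+36\cdot2^{10}(p\delta\tilde\eta)^2\mathcal X.\tag{10}$$

In case 1, (10) holds trivially, because $B_0=0$ and $V_0=V$.

Finally, average $V(a_k)^2\le2V(x_t)^2+2\delta^2\|x_t-a_k\|^2$ over the steps of block $k$ and apply Assumption 3. To bound the resulting drift term, note that

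$$\omega\delta^2h_k\le2\delta\gamma\min\{L^2h_k,1/h_k\}.$$

If $Lh_k\le1$, this follows from $\omega\le L\gamma$ and $\delta\le2L$. If $Lh_k>1$, it follows from $h_k=\gamma$, $\omega\le1$ and $\delta\gamma\le1$. Hence

$$\omega\sum_kh_k\mathbb EV(a_k)^2\le2\omega(\tilde\eta\zeta^2+\beta^2\mathcal G)+4\delta\gamma\mathcal X .$$

Substituting into (10) proves (a).

*Proof of (b).* By (6), $\|B_m\|^2+\omega V_m^2\le\big(\omega+\frac{2m}{M-m}\big)\zeta^2$ everywhere. For $p\le1/2$ this is at most $(\omega+4p)\zeta^2$, which suffices.

Let $p>1/2$, so that $\gamma M\le2\tilde\eta$. Call block $k$ *late* if $\delta\gamma(S-m_k)\le2^{-12}$, and *early* otherwise. An early block has $1/(M-m_k)\le2^{12}\delta\gamma$. Therefore

$$\sum_{k\text{ early}}\frac{h_km_k}{M-m_k}\le\gamma M\sum_{j=1}^M\min\Big\{\frac1j,\,2^{12}\delta\gamma\Big\}\le4\tilde\eta\ln(1+2^{13}\delta\tilde\eta)\lesssim\tilde\eta\ell .$$

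If late blocks exist, let $j$ be the first. For $k\ge j$,

$$\mathbb E_jV_{m_k}(a_j)^2=V_{m_j}(a_j)^2\le\frac{M\zeta^2}{M-m_j},$$

$$\|B_{m_k}(a_k)\|^2+\omega V_{m_k}(a_k)^2\le4V_{m_k}(a_j)^2+4\delta^2\|a_k-a_j\|^2 .$$

The late blocks have total length $\tau=\gamma(S-m_j)$, and $\delta\tau\le2^{-12}$. By (7), they contribute to $\mathcal B$ at most

$$4\gamma M\zeta^2+2^{12}\delta^2\tau^2\mathcal X\le8\tilde\eta\zeta^2+2^{-12}\mathcal X.\qquad∎$$

### B.3 Proof of Theorem 1

Take $c=2^{-29}$; the constants are not optimized. For parts (a) and (b), substitute the corresponding part of Lemma 4 into Lemma 3. The terms in $\mathcal X$ and $\mathcal G$ on the right are absorbed on the left, which leaves

$$\frac1{16}\mathcal G\le\mathbb E[F(x^{(r)})-F(x^{(r+1)})]+O\big(\tilde\eta(L\eta\sigma^2+\bar\omega\zeta^2)\big).$$

Sum over the rounds and divide by $\tilde\eta R=\eta T$. For part (c), sum Lemma 2 over all steps and use $\|b_m(x)\|^2\le M\zeta^2$. ∎

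### B.4 Tuning the learning rate: proof of Corollary 1

We take $\tilde\eta$ to be the minimum of several caps $\tau_i$. Then $A/(\tilde\eta R)\le\sum_iA/(\tau_iR)$, and we call $A/(\tau_iR)$ the cost of cap $i$.

Always impose the caps $SK/(2L)$ and $\sqrt{ASK/(L\sigma^2R)}$. Their costs and the term $L\eta\sigma^2$ add up to $O(LA/T+\sqrt{LA\sigma^2/T})$.

According to which of its three entries attains $H$, also impose the cap

$$+\infty,\qquad\sqrt{\frac{AS}{L\zeta^2R}},\qquad\text{or}\qquad\min\Big\{\sqrt{\frac{AS}{(1-p)L\zeta^2R}},\ \Big(\frac{AS}{L^2\zeta^2R}\Big)^{1/3}\Big\}.$$

Its cost and the term $\omega\zeta^2$ are both at most $H$.

For (3), add the caps $cS/\delta$, $\ c/(p\delta)$ and

$$\max\Big\{\frac{cS}{L\beta^2},\ \frac c2\min\Big\{\frac S{(1-p)L\beta^2},\frac{\sqrt S}{L\beta}\Big\}\Big\}.$$

They enforce the three conditions of Theorem 1(a), and their costs are the remaining terms of (3), up to constants.

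For (4), there are three cases.

- If $\delta A/(SR)>M\zeta^2$, add no cap and use Theorem 1(c).
- If $\delta A/(SR)\le M\zeta^2$ and $\delta A/R\le\lambda\zeta^2$, use (3).
- Otherwise add the caps $cS/\delta$ and $A/(pR\zeta^2)$, and use Theorem 1(b). The second cap costs $p\zeta^2$. For $p>1/2$ the two caps give $\delta\tilde\eta\le\min\{M,2\delta A/(R\zeta^2)\}$, so $\ell\le2\lambda$. ∎

## C Proofs of Theorem 2 and Proposition 1

For $J>0$, define $\Psi_J$ by $\Psi_J(0)=0$ and $\Psi_J'(s)=\min\{1,\max\{0,2-s/J\}\}$. This function is $(1/J)$-smooth and at most $3J/2$. It equals $s$ for $s\le J$ and is constant for $s\ge2J$.

### C.1 One-dimensional instances

The first two constructions are of a familiar type; compare Drori and Shamir (2020) and Safran and Shamir (2020).

**Lemma 5.** For each $\eta>0$ there is a problem with identical noiseless clients such that, for all $t\le T$:

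- if $\eta\ge2/L$, then $F'(x_t)^2\ge2LA$;
- if $\eta<2/L$, then $F'(x_t)^2=\frac23\min\{LA,A/(\eta T)\}$.

*Proof.* In the first case take $F(x)=Lx^2/2$ and $x_0=\sqrt{2A/L}$. Then $|x_t|$ never decreases.

In the second case let $g^2$ be the claimed value, and take $J=2A/3$, $F(x)=-\Psi_J(gx)$ and $x_0=0$. The smoothness constant is $g^2/J\le L$, and $gx_t=\eta g^2t\le J$ throughout the run. ∎

From now on we may assume $\eta<2/L$. Put $\alpha=1-L\eta/4>1/2$.

**Lemma 6.** $\ \mathcal E(\eta)\gtrsim\min\{LA,\ L\eta\sigma^2+\omega\zeta^2\}$.

*Proof.* Take $F_m(x)=Lx^2/8+z_mx$, where the $z_m$ have mean zero and mean square $\zeta^2$. Let the $\xi_t$ be independent and uniform on $\{\pm\sigma\}$, and let $x_0=\sqrt{8A/L}$. Then

$$x_t=\alpha^tx_0-\eta\sum_{s<t}\alpha^{t-1-s}(z_{i_s}+\xi_s).$$

Let $w=\lfloor2/(L\eta)\rfloor\ge1/(L\eta)$. We have $\alpha^k\ge1/2$ for $k\le w$. For $t\le w$, the mean of $x_t$ alone gives $\mathbb EF'(x_t)^2\ge LA/8$.

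Let $t>w$. The noise and the different rounds contribute independently to $\operatorname{Var}x_t$. The last $w$ noise terms give $L^2\operatorname{Var}x_t\gtrsim L\eta\sigma^2$.

Define the weight of a visit as the sum of $\eta\alpha^{t-1-s}$ over its steps $s<t$. For $1\le u\le w$, the last $u$ steps meet at most $u/K+2$ visits. The squared weights of these visits sum to at least

$$\frac{(\eta u/2)^2}{u/K+2}\ge\frac{\eta^2u\min\{u,K\}}{12}.\tag{11}$$

Each round has at most $S$ nonzero weights. Lemma 1 and (11) with $u=w$ give

$$L^2\operatorname{Var}x_t\gtrsim(1-p)\min\{1,L\gamma\}\zeta^2.$$

If $SK=1$, then $p\le1/2$, and this proves the lemma.

If $SK\ge2$, at least one eighth of all times $0\le t<T$ have $k:=t\bmod SK\in[SK/4,SK/2]$. At such a time, the current round has at most $\lceil S/2\rceil\le2M/3$ nonzero weights. If also $t>w$, Lemma 1 and (11) with $u=\min\{w,k\}$ give

$$L^2\operatorname{Var}x_t\gtrsim\min\{1,L\tilde\eta\}\min\{1,L\gamma\}\zeta^2.$$

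Since $\omega=\min\{1,L\gamma\}\min\{1,1-p+L\tilde\eta\}$, the claimed bound holds at each of these times. ∎

*Proof of Proposition 1.* Lemma 5 covers $\eta\ge2/L$. Otherwise set

$$g^2=\frac{LA}{13R},\qquad v_t=g\,\alpha^{\operatorname{dist}(t,\,SK\mathbb Z)},\qquad x_0=0,\qquad x_{t+1}=x_t+\eta v_t .$$

Let $-F'$ interpolate the points $(x_t,v_t)$, $0\le t\le T$, linearly. Extend it as a constant to the left. To the right, let it fall with slope $-L$ until it reaches zero, and remain there.

Since $|v_{t+1}-v_t|\le\frac L2\eta v_t$, the function $F$ is $L$-smooth. Gradient descent generates exactly the points $x_t$, so $|F'(x^{(r)})|=g$. Finally, $v_{t+1}\le2v_t$ and $\sum_{t<T}v_t^2\le2Rg^2/(1-\alpha)$. The initial gap is therefore at most

$$\frac32\eta\sum_{t<T}v_t^2+\frac{g^2}{2L}\le\frac{13Rg^2}{L}=A.\qquad∎$$

### C.2 An instance that records the client order

The next problem stores the client history in the iterate. It then assigns large gradients to clients that cannot be active at the current point. Storing a sample in the iterate is a known device in generalization lower bounds (Amir et al., 2021; Schliserman et al., 2024). Here it must also respect $L$, $\delta$, $\zeta$ and $A$.

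Divide the run into $P=T/n$ periods of $n$ steps, and put $h=\eta n$. We use two settings.

- **Visits:** $n=K$ and $q=1-1/M$.
- **Rounds,** for $S\ge4$: $n=SK$ and $q=\lfloor\lceil n/4\rceil/K\rfloor/M$. Here $p/8\le q\le1/2$.

**Lemma 7.** There is an absolute constant $C_1$ such that, in either setting, $Lh\ge C_1\Lambda$ and $q\delta h\ge1$ imply

$$\mathcal E(\eta)\gtrsim\min\Big\{\frac{q\zeta^2}{1-q},\ \frac{q\delta A}P\Big\}.$$

*Proof.* We may assume $\zeta>0$. The problem uses exact gradients.

**Step 1: bumps and parameters.** Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/5,\infty)$. For a vector $w$, a scalar $z$ and $a>0$, let

$$\psi_a(w,z)=z\,\theta\big((\|w\|^2+z^2)/a^2\big).$$

Its support lies in the open ball of radius $a/2$, and $\nabla\psi_a(w,0)=\big(0,\theta(\|w\|^2/a^2)\big)$. For an absolute constant $C_0\ge1$, independent of the dimension,

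$$|\psi_a|\le a,\qquad\|\nabla\psi_a\|\le C_0,\qquad\|\nabla^2\psi_a\|\le C_0/a .$$

With a small absolute constant $\epsilon>0$, set

$$G^2=\epsilon\min\Big\{\frac{q\zeta^2}{1-q},\frac{q\delta A}P\Big\},\quad\mu=\frac L{2(C_0+6)},\quad\rho=\frac{4C_0G}{q\delta},\quad\nu=\frac\rho{h\sqrt M},\quad J=\frac{96P\rho^2}h .$$

Take $C_1=768(C_0+6)$. Then $\mu\eta\le1$ and $n\ge\mu h\ge384\Lambda$. The hypothesis $q\delta h\ge1$ gives $\rho/h\le4C_0G$.

**Step 2: a switch.** Define

$$\varphi(s)=\max\big\{0,\min\{\mu s,\ 32\rho/h,\ \mu(\rho-s)\}\big\},\qquad Y_1=\mu\eta^2\nu,\qquad Y_{k+1}=Y_k+\eta\varphi(Y_k).$$

The ratio $\rho/Y_1=n^2\sqrt M/(\mu h)$ lies in $[1,e^{3\Lambda}]$. The sequence $Y_k$ is nondecreasing and stays in $[0,\rho]$.

Classify its steps by the entry that attains the inner minimum.

- A step of the first kind multiplies $Y_k$ by at least $e^{\mu\eta/2}$. There are at most $6\Lambda/(\mu\eta)\le n/64$ of these.
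- A step of the second kind adds $32\rho/n$. There are at most $n/32$ of these.
- Every other step multiplies $\rho-Y_k$ by $1-\mu\eta$.

Since $1\le n/64$, we get $\rho-Y_k\le\rho e^{-\mu\eta(k-n/16)}$. In particular,

$$\rho-Y_k\le\rho e^{-24j}\qquad\text{whenever }j\ge1\text{ and }k\ge jn/8.\tag{12}$$

**Step 3: the objectives.** Period $i\in\{0,\dots,P-1\}$ has three *read times*:

$$in,\qquad in+\lceil n/4\rceil,\qquad in+\lfloor3n/4\rfloor .$$

Consecutive read times differ by at least $n/4$. Let $N_t\in\mathbb Z_{\ge0}^M$ count the steps made by each client before time $t$. Let $\mathcal N$ be the finite set of vectors in $\mathbb Z_{\ge0}^M$ whose coordinate sum is a read time.

Every possible sequence of client orders and every period $i$ define a point

$$v=\rho\sum_\tau e_{N_\tau}\in\mathbb R^{\mathcal N},$$

where $\tau$ runs over the first $3i+2$ read times. Let $\mathcal V$ be the set of these points. Distinct points of $\mathcal V$ are at distance at least $\rho$.

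A point $v$ determines $i$ and the counts at the first two read times of period $i$. It therefore determines the following set $Q(v)$ of exactly $qM$ clients.

- For visits, $Q(v)$ contains all clients except the one active in period $i$.
- For rounds, $Q(v)$ contains the clients that make all their $K$ steps between these two read times.

In both settings, no client of $Q(v)$ is active in period $i$ after its second read time.

The variable is $x=(u,y,z)\in\mathbb R^M\times\mathbb R^{\mathcal N}\times\mathbb R$, and $x_0=0$. Write $\bar u=\frac1M\sum_mu_m$ and $U(y)=\sum_{N\in\mathcal N}\int_0^{y_N}\varphi$. Define

$$\begin{aligned}F_m(u,y,z)={}&-\nu(u_m-\bar u)-\Psi_J(\nu\bar u)-\mu\eta\nu\sum_{N\in\mathcal N}\psi_{\eta\nu}(u-\eta\nu N,\ y_N)\\&-\Psi_J(U(y))+\frac Gq\sum_{v\in\mathcal V}\mathbf 1[m\in Q(v)]\,\psi_\rho(y-v,\ z).\end{aligned}$$

The first two terms count steps. The third starts a switch at each read time, and the fourth drives that switch toward $\rho$. The fifth contains the gradients that the algorithm will never see.

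**Step 4: checking the assumptions.** Within each of the two sums, the bumps have disjoint supports.

*Smoothness.* The second term has smoothness constant $\nu^2/(MJ)\le1/h\le\mu$, and the third has constant $C_0\mu$. The function $U$ is non-negative and $\mu$-smooth, so $\|\nabla U\|^2\le4\mu J$ wherever $U\le2J$. Hence the fourth term is $5\mu$-smooth. The fifth has constant $C_0G/(q\rho)=\delta/4$. The total is at most $L/2+\delta/4\le L$.

*Heterogeneity.* Only the first and fifth terms depend on $m$, and they involve different variables. In $F_m-F$, the indicator is replaced by $\mathbf 1[m\in Q(v)]-q$. So $b_m$ is $(\delta/4)$-Lipschitz. Using $\nu^2\le16C_0^2G^2/M$ and $q/(1-q)\le M$,

$$\frac1M\sum_m\|b_m\|^2\le\nu^2+C_0^2\,\frac{1-q}q\,G^2\le17C_0^2\epsilon\zeta^2 .$$

*Initial gap.* We have $F(0)=0$ and $F\ge-3J-\mu\eta^2\nu^2-G\rho$. Here

$$G\rho\le\frac{4C_0\epsilon A}P,\qquad\mu\eta^2\nu^2\le\frac{\rho^2}h\le\frac{16C_0^2\epsilon A}P .$$

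So the gap is $O(\epsilon A)$. For small enough $\epsilon$, all assumptions hold with $\beta=0$.

**Step 5: the trajectory.** We show by induction that, for every sequence of client orders,

$$u_t=\eta\nu N_t,\qquad y_t=\sum_{\text{read times }\tau<t}Y_{t-\tau}\,e_{N_\tau},\qquad z_t=0.\tag{13}$$

Assume (13) at time $t$. Then $\nu\bar u_t\le hP\nu^2\le J$ and $U(y_t)\le3P\cdot32\rho^2/h=J$, so both copies of $\Psi_J$ have derivative $1$.

The first two terms therefore add $\eta\nu e_{i_t}$ to $u$. The fourth term advances every started switch by one step and leaves the other coordinates of $y$ at zero.

The third term has zero gradient unless $t$ is a read time. At a read time, the coordinate $y_{N_t}$ is still zero, and the only effect of this term is to set it to $\mu\eta^2\nu=Y_1$.

It remains to show that the fifth term of $F_{i_t}$ has zero gradient. Suppose $\|y_t-v\|<\rho/2$ for some $v\in\mathcal V$ belonging to period $i$. The support of $v$ then consists exactly of the coordinates of $y_t$ that exceed $\rho/2$. It follows that $v$ records the true counts of this run, and that $t$ is after the second read time of period $i$.

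The switch of the third read time has not exceeded $\rho/2$. By (12), $t<in+7n/8$, so $t$ still lies in period $i$. Hence $i_t\notin Q(v)$, which completes the induction.

**Step 6: the gradient of $F$.** Consider a time $t$ with

$$\lceil n/4\rceil+n/8\le t-in\le\lfloor3n/4\rfloor .$$

Exactly $3i+2$ switches have started, and the $j$th most recent has age at least $jn/8$. By (12), the point $v$ of this run and period satisfies $\|y_t-v\|\le\rho\sum_{j\ge1}e^{-24j}\le\rho/4$. Thus

$$\partial_zF(x_t)=\frac Gq\cdot\frac{|Q(v)|}M=G .$$

Each period contains at least $3n/8-2\ge n/4$ such times. Hence $\mathbb E\|\nabla F(\hat x)\|^2\ge G^2/4$. ∎

### C.3 Proof of Theorem 2

Lemma 5 settles the case $\eta\ge2/L$. For $\eta<2/L$, Lemmas 5 and 6 give

$$\mathcal E(\eta)\gtrsim\min\Big\{LA,\ \frac A{\tilde\eta R}+L\eta\sigma^2+\omega\zeta^2\Big\}.$$

We have $A/(\tilde\eta R)\ge LA/(2T)$. Apply the AM–GM inequality to $A/(\tilde\eta R)$ together with $L\eta\sigma^2$, and together with each of the three possible values of $\omega\zeta^2$. This yields

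$$\frac A{\tilde\eta R}+L\eta\sigma^2+\omega\zeta^2\gtrsim\frac{LA}T+\sqrt{\frac{LA\sigma^2}T}+H,$$

which accounts for the first three terms of $\underline{\mathcal R}$.

Now take either setting of C.2. If a hypothesis of Lemma 7 fails, then

$$\frac A{\eta T}=\frac A{hP}\ge\min\Big\{\frac L{C_1\Lambda},\,q\delta\Big\}\frac AP,$$

and Lemma 5 applies instead. So for every $\eta$,

$$\mathcal E(\eta)\gtrsim\min\Big\{\frac{q\delta A}P,\ \frac{LA}{\Lambda P},\ \frac{q\zeta^2}{1-q}\Big\}.$$

For visits, $P=SR$, $q\ge1/2$ and $q/(1-q)\ge M/2$, which gives the fourth term. For rounds, $P=R$ and $q\ge p/8$, which gives the fifth term when $S\ge4$. When $S\le3$, the fifth term is at most three times the fourth. Taking the largest of these lower bounds proves the theorem. ∎
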